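# The European day-ahead electricity market problem with interpolated orders as a MILP of size linear in the number of orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Madani and Van Vyve expressed European day-ahead market rules by a mixed integer program whose only integer variables are the block order decisions. Their program is linear for stepwise preference curves and quadratically constrained for interpolated ones. We show that it can be made exactly linear for interpolated curves as well, with no further integer variable, for arbitrary real data and any network described by linear constraints. The number of variables and constraints is linear in the number of orders, plus an additive term polynomial in the dimensions of the network matrix and in the logarithm of its circuit imbalance. This bound does not depend on prices, quantities or capacities. For rational data the construction takes polynomial time, although its coefficients can be very large. For ATC networks without ramping constraints, we give a second formulation in closed form, with explicit constants. With aggregated curves and a fixed number of areas, its size is also linear.

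**Keywords:** day-ahead auctions, block orders, piecewise linear bid curves, extended formulations.

**JEL classifications:** C61, D44

## 1 Introduction

### European market rules and interpolated orders

European power exchanges clear their day-ahead auctions with one price per area and period. Hourly orders and the network must be at equilibrium at these prices. Block orders are indivisible. An accepted block may not lose money, while a profitable one may be rejected. A direct statement of these rules uses complementarity constraints [14].

Madani and Van Vyve [11] replaced these constraints by one strong duality inequality. With step orders, this gives a mixed integer linear program (MILP) of linear size without auxiliary binary variables [11, Theorem 2]. With linearly interpolated orders, the objective and the inequality are quadratic [11, Theorem 3], and the resulting program was out of reach of the solvers they tested. The linear formulation was later extended to minimum income and minimum profit conditions [12, 13], and the associated Benders decomposition was strengthened in [3].

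For rational data, general principles give some polynomial linearisation of the quadratic case. One writes an algorithm for convex quadratic programming [10] as a Boolean circuit, and the circuit as a linear system [16]. The resulting size grows with the number of digits of the data and is far from linear.

Operation counts independent of costs and right-hand sides are known for separable convex quadratic programs. They are due to Végh [17] for network flows, and to Cui, Li and Miao [5] for integer matrices. These results concern algorithms, and products of computed real numbers have no direct counterpart in a linear system.

### Contribution and structure of this article

We show that interpolated orders, like step orders, cost only a constant number of variables and constraints each. The network adds a term that does not depend on the order book (Theorem 1). For ATC networks, we also give a short explicit formulation (Theorem 2). We know of no earlier exact linear formulation of the interpolated case, without auxiliary integer variables, whose size is linear in the number of orders.

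Section 2 fixes the model. Section 3 states the results and reduces them to the description of one equilibrium for each block selection. Section 4 treats ATC networks and section 5 general networks. Three supporting proofs are given in appendix. Borrowed techniques are credited where they are used.

## 2 The Market Model and Equilibrium Prices

### 2.1 Description and Notations

We keep the model of [11]. The sets $I,J,K,N$ index hourly orders, block orders, network elements and network constraints. A *market* $\ell\in L=A\times T$ is an area in a period. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

**Hourly orders.** Order $i$ has a market $\ell(i)$, a quantity $Q_i\ne0$ (positive for buying) and an execution level $x_i\in[0,1]$. Its marginal price is
$$P_i(x_i)=P_0^i+(P_1^i-P_0^i)x_i,\qquad\text{where } D_i:=-Q_i(P_1^i-P_0^i)\ge0 .$$
It is a *step* order if $D_i=0$ and an *interpolated* order otherwise. We assume that some order is interpolated, since [11] covers the other case.

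**Block orders.** Block $j$ has quantities $Q^j\in\mathbb R^L$, a price $P^j$ and a decision $y_j\in\{0,1\}$. Put $B_j=P^j\sum_\ell Q^j_\ell$. Its surplus at prices $p$ is $S_j(p)=B_j-Q^j\cdot p$.

**Network.** The variables $n\in\mathbb R^K$ give net positions $en\in\mathbb R^L$ and must satisfy $an\le w$.

**Welfare.** With $q(x)=\sum_iD_ix_i^2$, the welfare is $\sum_iQ_iP_0^ix_i+\sum_jB_jy_j-q(x)/2$.

### 2.2 Duality and equilibrium prices

Let $p$, $s$ and $u$ denote market prices, dual variables of the bounds $x_i\le1$, and network prices. For marginal prices $\pi\in\mathbb R^I$, the primal and dual slack vectors are
$$z=\big(x_i,\ 1-x_i,\ w_m-(an)_m\big)_{i,m},\qquad v=\big(s_i+Q_i(p_{\ell(i)}-\pi_i),\ s_i,\ u_m\big)_{i,m}.$$

**Definition 1.** The point $(x,n,p,s,u)$ is *feasible for* $(y,\pi)$ if
$$\sum_{i:\ell(i)=\ell}Q_ix_i+\sum_jQ^j_\ell y_j=(en)_\ell\quad\forall\ell,\qquad a^{\top}u=e^{\top}p,\qquad z\ge0,\qquad v\ge0. \tag{1}$$
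It is an *equilibrium for* $y$ if it is feasible for $(y,P(x))$ and $z\cdot v=0$.

Let $Y$ be the set of $y\in\{0,1\}^J$ for which some $(x,n)$ satisfies the balance equations with $z\ge0$.

**Lemma 1.** *(i) A point feasible for $(y,\pi)$ satisfies*
$$z\cdot v=\sum_is_i+w\cdot u-\sum_iQ_i\pi_ix_i-\sum_jy_j\,Q^j\cdot p. \tag{2}$$
*(ii) Every $y\in Y$ has an equilibrium, and all its equilibria have the same $x_i$ for interpolated $i$.*

Put $\Lambda(x,s,u)=\sum_iQ_iP_0^ix_i-\sum_is_i-w\cdot u$. For $\pi=P(x)$, identity (2) reads
$$z\cdot v=q(x)-\Lambda(x,s,u)-\sum_jy_j\,Q^j\cdot p. \tag{3}$$

### 2.3 The European Market Model

Fix constants $M_j\ge0$. Let $\mathcal E$ be the set of $(x,y,n,p,u)$, with $y$ binary, such that:

- $(x,n,p,s,u)$ is an equilibrium for $y$, for some $s$;
- $S_j(p)\ge0$ if $y_j=1$;
- $S_j(p)\le M_j$ if $y_j=0$.

The first two conditions are the market rules. The third is the effect of the constants $M_j$ of [11], whose formulations project exactly onto $\mathcal E$. It is void when $M_j$ bounds the surplus that a rejected block can miss. For instance, under price caps $|p_\ell|\le\bar P$, which can be added to all formulations below, $M_j=|B_j|+\bar P\|Q^j\|_1$ suffices.

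## 3 A Linear Formulation

### 3.1 Main results

An *exact formulation* is a MILP whose only integer variables are the $y_j$, whose feasible set projects onto $\mathcal E$, and whose objective equals the welfare at every feasible point. The *size* of a system is its number of variables plus its number of constraints.

An *elementary vector* of a subspace is a nonzero vector of minimal support. The *circuit imbalance* of the subspace is the largest absolute ratio between two nonzero entries of an elementary vector. Let $\kappa\ge1$ be an upper bound on the circuit imbalance of the column space of $\binom{e}{a}$, and let $d=|L|+|N|$. One can take $\kappa=1$ if this matrix is totally unimodular. If it is rational, one can take $\log\kappa$ polynomial in its encoding length [6, Propositions 3.2 and 3.14].

**Theorem 1.** *Every instance with real data has an exact formulation of size*
$$O\big(|I|+|J|+|K|+(d+\log\kappa)^c\big),$$
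*where $c$ and the implied constant are absolute. For rational data and given $\kappa$, it can be computed in time polynomial in the input length and $\log\kappa$.*

In an *ATC network*, each $n_k$ is a lossless flow between two markets of the same period, and the network constraints are one upper and one lower bound on each flow.

The *range* of an hourly order is the closed interval between $P_0^i$ and $P_1^i$. Let $\chi$ be the largest number of orders of one period whose ranges share a point. If the orders are the maximal segments of one supply curve and one demand curve per market, then $\chi\le6|A|$.

**Theorem 2.** *For an ATC network and real data, (4)–(10) below is an exact formulation of size $O(\chi|I|+|J|+|K|+|L|)$.*

### 3.2 Replacing the quadratic term

For a linear expression $f$, the symbol $\langle y_jf\rangle$ denotes a new variable $\zeta$ subject to $|\zeta|\le My_j$ and $|\zeta-f|\le M(1-y_j)$. For binary $y_j$, this usual linearisation says that $\zeta=y_jf$ and $|f|\le M$.

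**Definition 2.** A *pilot system* is a linear system in $y$, a point $(\hat x,\hat n,\hat p,\hat s,\hat u)$ and further continuous variables, with two properties for each $y\in Y$. It has a solution, and in every solution the hatted point is an equilibrium for $y$.

A pilot system need not describe all equilibria. Choose one of its solutions for each $y\in Y$, and let $M$ bound all $|Q^j\cdot\hat p|$ at these solutions.

**MILP Formulation:**
$$\max\ \sum_iQ_iP_0^ix_i+\sum_jB_jy_j-\theta/2$$
subject to the pilot system and:
$$y\in\{0,1\}^J,\qquad (x,n,p,s,u)\text{ is feasible for }(y,P(x)), \tag{4}$$
$$\Lambda(x,s,u)+\sum_j(B_jy_j-s_j)\ge\theta,\qquad s_j\ge0,\quad s_j\ge S_j(p)-M_j(1-y_j)\quad\forall j\in J, \tag{5}$$
$$x_i=\hat x_i\ \text{ for interpolated } i,\qquad \theta=\Lambda(\hat x,\hat s,\hat u)+\sum_j\langle y_j\,Q^j\cdot\hat p\rangle. \tag{6}$$

With $q(x)$ in place of $\theta$, (4)–(5) is the quadratic formulation of [11].

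**Lemma 2.** *For any pilot system, this MILP is an exact formulation.*

*Proof.* Constraint (4) implies $y\in Y$. Applying (3) to the hatted equilibrium shows that (6) forces $\theta=q(\hat x)=q(x)$. The objective is therefore the welfare. By (3), the first inequality of (5) becomes
$$z\cdot v+\sum_j\big(s_j-y_jS_j(p)\big)\le0 .$$
All terms are nonnegative, so $z\cdot v=0$ and $s_j=y_jS_j(p)$. The other inequalities of (5) are then the last two conditions defining $\mathcal E$.

Conversely, take a point of $\mathcal E$ and the chosen pilot solution for its $y$. Put $s_j=y_jS_j(p)$ and $\theta=q(x)$. Then (4) and (5) hold, and (6) follows from Lemma 1(ii) and (3). $\square$

Constraints (4)–(6) have size $O(|I|+|J|+|K|+d)$. It remains to build small pilot systems.

## 4 Markets with an ATC Network

On an ATC network, equilibrium depends only on how prices are ordered. This principle goes back to Veinott [18] and Fujishige [7]. We introduce auxiliary prices, ordered like the true ones, whose duality gap has a linear bound. We then bound the true dual slacks by the auxiliary ones.

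### 4.1 The pilot system

Give each interpolated order the weight $\omega_i=Q_i^2/D_i$, and let $\Omega$ be the sum of these weights. Give each step order the weight $\omega_i=2\Omega$. Let $P_{\min}$ and $P_{\max}$ be the extreme limit prices of hourly orders, and put
$$\Gamma=\frac{P_{\max}-P_{\min}}{\min_i\omega_i},\qquad M=\max_j\|Q^j\|_1\cdot\max\Big(|P_{\min}|,\,|P_{\max}|,\,\sum_i\omega_i\Big).$$

Write $\pi_i=P_i(\hat x_i)$, and write $i\sim i'$ for distinct orders of the same period. Each such pair has quantities $\sigma_{ii'}=-\sigma_{i'i}$ and $\tau_{ii'}=\tau_{i'i}$. If the two ranges meet, these are variables subject to
$$-1\le\sigma_{ii'}\le1,\qquad \tau_{ii'}\ge\pm(\pi_i-\pi_{i'}). \tag{7}$$
Otherwise $\sigma_{ii'}$ is the constant $\operatorname{sgn}(P_0^i-P_0^{i'})$, and $\tau_{ii'}$ stands for the linear expression $\sigma_{ii'}(\pi_i-\pi_{i'})$.

With $\operatorname{sgn}0=0$, the auxiliary marginal prices are
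$$\tilde\pi_i=\sum_{i'\sim i}\omega_{i'}\sigma_{ii'}\quad(i\text{ interpolated}),\qquad \tilde\pi_i=\sum_{i'\sim i,\ i'\text{ step}}\omega_{i'}\operatorname{sgn}(P_0^i-P_0^{i'})\quad(i\text{ step}).$$
The latter are constants. The system consists of (7) and:
$$(\hat x,\hat n,\hat p,\hat s,\hat u)\text{ is feasible for }(y,\pi),\qquad(\hat x,\hat n,\tilde p,\tilde s,\tilde u)\text{ is feasible for }(y,\tilde\pi), \tag{8}$$
$$\hat v\le\Gamma\tilde v, \tag{9}$$
$$\sum_{i\text{ step}}Q_i\tilde\pi_i\hat x_i+\sum_{\{i,i'\}:\,i\sim i'}\omega_i\omega_{i'}\big[\sigma_{ii'}(P_0^i-P_0^{i'})-\tau_{ii'}\big]+\sum_j\langle y_j\,Q^j\cdot\tilde p\rangle\ \ge\ \sum_i\tilde s_i+w\cdot\tilde u. \tag{10}$$
Here $\hat v$ and $\tilde v$ are the dual slack vectors of the two points in (8), which share the primal slack vector $\hat z$.

### 4.2 Proof of Theorem 2

If two ranges meet, one contains the left end of the other. At most $\chi|I|$ pairs therefore carry variables, which gives the size bound. We check Definition 2 and the value of $M$.

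**(i) Every solution gives an equilibrium.** The expression $\omega_i(P_0^i-\pi_i)$ equals $Q_i\hat x_i$ for interpolated orders and $0$ for step orders. By antisymmetry of $\sigma$,
$$\sum_{i\text{ interp.}}Q_i\tilde\pi_i\hat x_i=\sum_{\{i,i'\}:\,i\sim i'}\omega_i\omega_{i'}\sigma_{ii'}\big[(P_0^i-P_0^{i'})-(\pi_i-\pi_{i'})\big].$$
By (2), inequality (10) is thus equivalent to
$$\hat z\cdot\tilde v+\sum_{\{i,i'\}:\,i\sim i'}\omega_i\omega_{i'}\big[\tau_{ii'}-\sigma_{ii'}(\pi_i-\pi_{i'})\big]\le0. \tag{11}$$
All terms are nonnegative. Hence $\hat z\cdot\tilde v=0$, and (9) gives $\hat z\cdot\hat v=0$.

**(ii) A solution exists for $y\in Y$.** Given market prices and marginal prices, there is a smallest feasible dual slack vector. It is obtained with $s_i=[Q_i(\pi_i-p_{\ell(i)})]^+$, and with the positive and negative parts of the price difference as the two multipliers of each line. Each of its entries is a positive constant times the positive part of a difference of two prices of one period. Applying a nondecreasing map to all prices of a period therefore preserves its zero entries.

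Take an equilibrium for $y$ with dispatch $(\hat x,\hat n)$, and use smallest dual slacks throughout. We work in one period. If it has no hourly order, set its prices $\hat p$ and $\tilde p$ to $0$.

Otherwise, let $\Pi$ be the set of its marginal prices $\pi_i$. Round each market price down to an element of $\Pi$, or up to $\min\Pi$ if there is none below. This map is nondecreasing and fixes $\Pi$, so the rounded prices $\hat p$ still give an equilibrium.

For $\lambda\in\Pi$, summing over the orders of the period, put
$$F(\lambda)=\sum_{i\text{ interp.}}\omega_i\operatorname{sgn}(\lambda-\pi_i),\qquad G(\lambda)=\sum_{i\text{ step}}\omega_i\operatorname{sgn}(\lambda-\pi_i).$$
Let $H(\lambda)=G(\lambda)$ if $\lambda$ is the price of a step order, and $H(\lambda)=F(\lambda)+G(\lambda)$ otherwise. For $\lambda<\lambda'$ in $\Pi$,
$$H(\lambda')-H(\lambda)\ \ge\ \min_i\omega_i\ \ge\ (\lambda'-\lambda)/\Gamma. \tag{12}$$
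Indeed, if neither is a step price, $F$ increases by at least the weight of an order with $\pi_i=\lambda$, and $G$ does not decrease. Otherwise $G$ increases by at least $2\Omega$, and at most one value of $F$ is involved, with $|F|\le\Omega$.

Set $\tau_{ii'}=|\pi_i-\pi_{i'}|$ and $\sigma_{ii'}=\operatorname{sgn}(\pi_i-\pi_{i'})$, with one exception. If $i$ is interpolated and $\pi_i$ is the price of $k\ge1$ step orders $i'$, set $\sigma_{ii'}=-F(\pi_i)/(2\Omega k)$ for each of them. Then (7) holds, all brackets in (11) vanish, and $\tilde\pi_i=H(\pi_i)$ for every $i$.

Finally put $\tilde p_\ell=H(\hat p_\ell)$. As $H$ is increasing, $\hat z\cdot\tilde v=0$, so (11) holds. Inequality (12) gives (9). Since $\hat p_\ell\in\Pi$ and $|H|\le\sum_i\omega_i$, the stated $M$ is large enough in (6) and (10). Lemma 2 concludes the proof. $\square$

## 5 Markets with a General Linear Network

We first describe a class of computations that can be turned into linear systems. We then find an equilibrium by a small computation of this class.

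### 5.1 From computations to linear systems

A *scheme* is a fixed list of instructions that fills real registers, starting from $y$. There are two kinds of instruction.

- A *test* writes the bit $1$ if an earlier register is positive, and $0$ otherwise.
- A *linear program* minimises a fixed linear function of new variables and stores their values. Its constraints are linear, with constant coefficients, in these variables and earlier registers. A constraint may have a *switch*, an earlier register holding a bit. It is then imposed only if that bit is $1$.

To break ties, free variables are written as differences of nonnegative ones, and the lexicographically smallest optimal solution is taken. We require that every program has an optimal solution when $y\in Y$. The size of a scheme is the number of its tests plus the sizes of its programs.

**Lemma 3.** *A scheme of size $S$ yields a linear system of size $O(S+|J|)$, in $y$ and continuous variables, with the following property. For each $y\in Y$ it is feasible, and in every solution the variables representing the registers have the computed values. If the scheme is rational, the system can be computed in polynomial time.*

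An affine combination, a maximum, a choice between two registers and a Boolean gate each cost $O(1)$. A polynomial-time computation on bits thus has polynomial cost.

Feasibility of a system is tested by minimising a common nonnegative violation of its constraints. A program is skipped by switching its constraints off and fixing its variables to zero. Branches and early exits are therefore available. There is no instruction for multiplying two registers, but the following substitute is enough.

**Lemma 4.** *Let a table of $\nu\ge2$ constants be given, and let an index be held in binary in registers. At cost $O(\sqrt\nu\log\nu)$, a scheme can multiply a register, or a variable of one of its programs, by the indexed entry.*

*Proof.* We use the familiar addressing by rows and columns. Arrange the table as a square array $(c_{\alpha\beta})$ of side $O(\sqrt\nu)$, and compute the indicator bits of the selected row and column. To express $\xi'=c_{\alpha\beta}\,\xi$, introduce a variable $\xi_\beta$ for each column. Switch on $\xi_\beta=\xi$ for the selected column and $\xi_\beta=0$ for the others. Switch on $\xi'=\sum_\beta c_{\alpha\beta}\xi_\beta$ for the selected row only. $\square$

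With $\xi=1$, this reads the entry.

### 5.2 Strictly increasing curves

For $\rho>0$, put $P_i^\rho(x)=P_i(x)-\rho\operatorname{sgn}(Q_i)\,x$. Let $x_i(t)$ be the solution of $P_i^\rho(x)=t$, truncated to $[0,1]$. Define $d$ curves by
$$\varphi_\ell(t)=\rho t-\sum_{i:\ell(i)=\ell}Q_ix_i(t)\quad(\ell\in L),\qquad\varphi_m(t)=w_m+\rho t^+-t^-/\rho\quad(m\in N).$$
They are increasing piecewise linear bijections of $\mathbb R$, with at most $\nu=2|I|+2d$ segments in total.

Let $W=\{(-en,an):n\in\mathbb R^K\}$. Its circuit imbalance is at most $\kappa$, and $W^\perp=\{(p,u):a^\top u=e^\top p\}$. With $b=(\sum_jy_jQ^j,0)$, consider the system
$$g\in W^\perp,\qquad\varphi(g)\in b+W. \tag{13}$$
For any increasing piecewise linear bijections, (13) has a unique solution. Indeed, it is the optimality condition for minimising over $W^\perp$ a strictly convex coercive function with gradient $\varphi(g)-b$.

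From this solution, put $x_i=x_i(g_{\ell(i)})$ and $\lambda_i=Q_i(P_i^\rho(x_i)-g_{\ell(i)})$, and define
$$z^\rho=(x_i,\ 1-x_i,\ g_m^-/\rho)_{i,m},\qquad v^\rho=(\lambda_i^-,\ \lambda_i^+,\ g_m^+)_{i,m}.$$
These vectors are nonnegative and $z^\rho\cdot v^\rho=0$.

**Lemma 5.** *There is $\rho>0$ such that every $y\in Y$ has an equilibrium with $z\le2z^\rho$ and $v\le2v^\rho$. For rational data, such a $\rho$ can be computed in polynomial time.*

Fix this $\rho$, and constants $0<\underline\sigma<\overline\sigma$ bounding all slopes. We use a table of $O(\nu)$ constants. It contains the breakpoints of the curves, the values at these points, all slopes including $\underline\sigma$ and $\overline\sigma$, and the reciprocals of these slopes. The spaces $W$ and $W^\perp$ are each described by at most $d$ equations. In the rest of this section, $\ell$ runs over all $d$ curves.

### 5.3 Curves with few segments

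In this subsection, the $\varphi_\ell$ are arbitrary increasing piecewise linear bijections. Let $g^*$ solve (13), and put $f^*=\varphi(g^*)$ and $C=\lceil d\kappa\rceil+1$. The next lemma is a variant of the proximity argument of Hochbaum and Shanthikumar [8].

**Lemma 6.** *Let $g\in W^\perp$, $f\in b+W$ and $\eta\ge0$. Suppose that $f_\ell\le\varphi_\ell(g_\ell)+\eta$ whenever $g_\ell\le g_\ell^*$, and that $f_\ell\ge\varphi_\ell(g_\ell)-\eta$ whenever $g_\ell\ge g^*_\ell$. Then $\|\varphi(g)-f^*\|_\infty\le C\eta$.*

*Proof.* The vector $f-f^*\in W$ is a sum of at most $d$ elementary vectors whose nonzero entries agree with it in sign [6, Lemma 2.1]. Let $\zeta$ be one of them. As $\zeta\cdot(g-g^*)=0$, some $\ell$ has $\zeta_\ell\ne0$ and $\zeta_\ell(g_\ell-g^*_\ell)\le0$.

If $\zeta_\ell>0$, then $g_\ell\le g_\ell^*$ and $\zeta_\ell\le f_\ell-f_\ell^*\le\eta$. The case $\zeta_\ell<0$ is symmetric. Hence $\|\zeta\|_\infty\le\kappa\eta$ and $\|f-f^*\|_\infty\le d\kappa\eta$.

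Now if $g_\ell\ge g^*_\ell$, then $0\le\varphi_\ell(g_\ell)-f^*_\ell\le f_\ell+\eta-f_\ell^*\le C\eta$. The other case is again symmetric. $\square$

The following search belongs to the same family as [17, 5]: an approximate solution at the right scale reveals one exact fact about $g^*$. What we need is a version that is a scheme.

**Lemma 7.** *Suppose that each curve has at most $k$ segments, with slopes from the table. Suppose that registers hold the breakpoints, the values at these points and the indices of the slopes. Then a scheme of size $\sqrt\nu\,(d+k+\log\nu+\log\kappa)^{O(1)}$ computes $g^*$.*

*Proof.* For each $\ell$ we maintain a closed interval containing $g_\ell^*$, initially $\mathbb R$, whose finite ends are breakpoints. The curve is *open* if a breakpoint lies in the interior of its interval, and *settled* otherwise. For an open curve, let $t_\ell$ be the first such breakpoint and put $\mu_\ell=\varphi_\ell(t_\ell)$. A round has three steps.

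*Step 1: finding the scale.* Minimise $\varepsilon\ge0$ over $g\in W^\perp$ and $f\in b+W$, under the following conditions. For a settled curve, $g_\ell$ lies in its interval and $f_\ell=\varphi_\ell(g_\ell)$. For an open curve,
$$|f_\ell-\mu_\ell|\le\varepsilon,\qquad\varphi_\ell^{-1}(\mu_\ell-\varepsilon)\le g_\ell\le\varphi_\ell^{-1}(\mu_\ell+\varepsilon).$$
The distances from each $\mu_\ell$ to the values of $\varphi_\ell$ at its breakpoints cut the $\varepsilon$-axis into at most $dk+1$ closed intervals. On each of them the problem is a linear program with slopes from the table. We solve those that are feasible and keep the best solution $(\varepsilon,g^0,f^0)$.

Lemma 6 with $\eta=2\varepsilon$ gives $\|\varphi(g^0)-f^*\|_\infty\le2C\varepsilon$. If $\varepsilon=0$, then $g^0=g^*$ and we stop. Otherwise,
$$\|f^0-f^*\|_\infty\le(2C+2)\varepsilon<4C\varepsilon .$$
Moreover, $(g^*,f^*)$ is a candidate in the minimisation, so
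$$|f_\ell^*-\mu_\ell|\ge\varepsilon\quad\text{for some open curve }\ell. \tag{14}$$

*Step 2: approximating at this scale.* Put $\delta=\varepsilon/(2Ck)$ and $R=8C^2k$, so that $R\delta=4C\varepsilon$. The window $\varphi_\ell^{-1}([f^0_\ell-R\delta,\,f^0_\ell+R\delta])$ contains $g^*_\ell$ in its interior.

The breakpoints cut this window into at most $k$ pieces. Let piece $h$ have left end $\gamma_h$ and slope $\sigma_h$, and let $\varphi_\ell$ increase by $r_h$ on it. On the window,
$$\varphi_\ell(t)=f_\ell^0-R\delta+\sum_h\min\big(\sigma_h(t-\gamma_h)^+,\,r_h\big).$$
With $n_h=\lfloor r_h/\delta\rfloor\le2R$, define the convex function
$$\Psi_\ell(t)=-Rt+\sum_h\sum_{j=1}^{n_h}(t-\gamma_h-j\delta/\sigma_h)^+ .$$
Counting the active terms, each subgradient of the $h$-th inner sum, multiplied by $\delta$, lies between $\min(\sigma_h(t-\gamma_h)^+,r_h)-\delta$ and $\min(\sigma_h(t-\gamma_h)^+,r_h)$. So every $\psi\in\partial\Psi_\ell(t)$, for $t$ in the window, satisfies
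$$\varphi_\ell(t)-k\delta\le f^0_\ell+\delta\psi\le\varphi_\ell(t). \tag{15}$$

Let $g'$ minimise $\sum_\ell\Psi_\ell(g_\ell)$ over the points of $W^\perp$ lying in all windows. There are subgradients $\psi_\ell$ and multipliers $\beta_\ell$ with $\psi+\beta\in W$. Here $\beta_\ell>0$ only if $g'_\ell$ is the upper end of its window, hence only if $g'_\ell>g^*_\ell$. Likewise $\beta_\ell<0$ only if $g'_\ell<g_\ell^*$. By (15), Lemma 6 applies to $g'$ and $f=f^0+\delta(\psi+\beta)$ with $\eta=k\delta$. It gives
$$\|\varphi(g')-f^*\|_\infty\le\varepsilon/2. \tag{16}$$

To write this minimisation as a small program, we use the folding technique of [1, 9, 2]. For $\delta'\ge0$, put $F_U(t)=\sum_{j=1}^{U-1}(t-j\delta')^+$. Then $F_1=0$. With $t'=t-U\delta'$, pairing the terms $U-j$ and $U+j$ gives
$$F_{2U}(t)=\tfrac12(t'+|t'|)+(U-1)t'+\tfrac12U(U-1)\delta'+F_U(|t'|).$$
Since $F_U$ is nondecreasing, $|t'|$ can be replaced in a minimisation by a variable bounded below by $\pm t'$. For $U$ a power of two, $F_U$ thus needs $O(\log U)$ constraints, linear in $t$ and $\delta'$.

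Take the least power of two $U>2R$. For an integer $0\le n<U$,
$$\sum_{j=1}^{n}(t-j\delta')^+=\min_{\alpha\ge0}\big\{F_U(t-\alpha)+n\alpha\big\}.$$
The inequality $\le$ holds term by term, and $\alpha=(t-(n+1)\delta')^+$ gives equality. We apply this with $n=n_h$ and the register $\delta'=\delta/\sigma_h$.

The bits of $n_h$ are found by long division, using $O(\log U)$ tests. The product $n_h\alpha$ is represented by $\sum_j2^j\alpha_j$, where $\alpha_j\ge0$, and $\alpha_j\ge\alpha$ is switched by bit $j$ of $n_h$.

*Step 3: discarding a breakpoint.* By (14) and (16), some open curve has $|\varphi_\ell(g'_\ell)-\mu_\ell|\ge\varepsilon/2$. Take the first one. By (16), $g^*_\ell\ge t_\ell$ if this difference is positive, and $g_\ell^*\le t_\ell$ if it is negative. We shorten its interval accordingly.

Each round that does not stop removes a breakpoint from the interior of an interval, so $dk+1$ rounds suffice. Each round has polynomial cost when a use of Lemma 4 is counted as one operation. $\square$

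### 5.4 Curves with many segments

We return to the curves of section 5.2 and use a deterministic form of Clarkson's reweighting method [4].

**Lemma 8.** *A scheme of size $\sqrt\nu\,(d+\log\nu+\log\kappa)^{O(1)}$ computes the solution $g^*$ of (13).*

*Proof.* Give every segment weight $1$, and repeat the following iteration.

On each curve, select the first and last segments. For $h=1,\dots,2d-1$, also select the first segment at which the cumulative weight reaches the fraction $h/(2d)$ of the total weight of the curve. A *gap* is an open interval formed by a maximal run of unselected segments. These segments carry at most the fraction $1/(2d)$ of the total weight.

Let $\bar\varphi_\ell$ agree with $\varphi_\ell$ on the selected segments. On a gap $(\gamma,\gamma')$, put
$$\bar\varphi_\ell(t)=\max\big(\varphi_\ell(\gamma)+\underline\sigma(t-\gamma),\ \varphi_\ell(\gamma')-\overline\sigma(\gamma'-t)\big).$$
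This defines an increasing bijection with $O(d)$ segments. Each new breakpoint is a fixed linear combination of $\gamma,\gamma',\varphi_\ell(\gamma)$ and $\varphi_\ell(\gamma')$.

Solve (13) for $\bar\varphi$ by Lemma 7, and call the solution $g$. If $\varphi(g)\in b+W$, then $g=g^*$ and we stop. Otherwise, on each curve, double the weights in the gap containing $g_\ell$, if there is one.

To count iterations, fix on each curve a *target* segment containing $g^*_\ell$. In an iteration that does not stop, $g\ne g^*$, and orthogonality gives
$$\sum_\ell\big(\bar\varphi_\ell(g_\ell)-\varphi_\ell(g_\ell^*)\big)(g_\ell-g^*_\ell)=0 .$$
A term with $g_\ell\ne g_\ell^*$ is positive if the two curves agree somewhere in the closed interval between $g_\ell$ and $g_\ell^*$. Hence, for some $\ell$, both points lie in the same gap, and the weight of that target doubles.

After $\tau$ such iterations, the product of the target weights is at least $2^\tau$. The product of the total weights is at most
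$$\nu^d\Big(1+\frac1{2d}\Big)^{d\tau}\le\nu^d\exp(\tau/2).$$
Therefore $\tau\le6d\ln\nu$.

The weights need not be stored. The list of gaps doubled so far determines them, and the next selection is computed from this list in time polynomial in $d$ and $\log\nu$. The selected segments are read by Lemma 4. Each $\varphi_\ell(g_\ell)$ is evaluated by binary search, with $O(\log\nu)$ uses of that lemma. This gives the size bound. $\square$

### 5.5 Proof of Theorem 1

Compute $g^*$ by Lemma 8, and then $z^\rho$ and $v^\rho$ at an additional cost $O(\nu)$. Convert this scheme by Lemma 3. Add a hatted point feasible for $(y,P(\hat x))$, with
$$\hat z\le2z^\rho,\qquad\hat v\le2v^\rho .$$
Since $z^\rho\cdot v^\rho=0$, the hatted point is an equilibrium in every solution. By Lemma 5, a solution exists for every $y\in Y$. This is a pilot system, and Lemma 2 gives an exact formulation.

If $c'$ is the exponent in Lemma 8, Young's inequality gives
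$$\sqrt\nu\,(d+\log\nu+\log\kappa)^{c'}=O\big(\nu^{2/3}(d+\log\kappa)^{c'}\big)=O\big(\nu+(d+\log\kappa)^{3c'}\big).$$
As $\nu=2|I|+2d$, the size bound follows.

For rational data, $\rho$, the table and the pilot system are computed in polynomial time. A feasible rational linear system has a solution of polynomial encoding length, with a computable bound. This provides $M$ in (6). $\square$

## 6 Conclusions

The main theorem of [11] extends to interpolated orders with the same integer variables and the same linear growth in the number of orders. Since the whole feasible set is represented, linear objectives other than welfare, such as traded volume, can be used as well.

Theorem 1 is a structural result. Its formulation has dense rows, its coefficients can be exponentially large for rational data, and we have not optimised the exponent $c$. For irrational data, its large constants are only shown to exist. The formulation of Theorem 2 has explicit constants and can be given directly to a solver. We have run no computational experiments and make no claim about solution times.

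## References

[1] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[2] Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138.

[3] G. Ceyhan, M. Köksalan and B. Lokman. Extensions for Benders cuts and new valid inequalities for solving the European day-ahead electricity market clearing problem efficiently. *European Journal of Operational Research*, 300(2):713–726, 2022.

[4] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[5] B. Cui, H. Li and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

[6] F. Ekbatani, B. Natura and L.A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616.

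[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 1980.

[8] D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 1990.

[9] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. arXiv:1011.3597.

[10] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20, 1979.

[11] M. Madani and M. Van Vyve. A new formulation of the European day-ahead electricity market problem and its algorithmic consequences. CORE Discussion Paper 2013/74.

[12] M. Madani and M. Van Vyve. A MIP framework for non-convex uniform price day-ahead electricity auctions. arXiv:1410.4468.

[13] M. Madani and M. Van Vyve. Revisiting minimum profit conditions in uniform price day-ahead electricity auctions. arXiv:1508.07967.

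[14] A. Martin, J.C. Müller and S. Pokutta. Strict linear prices in non-convex European day-ahead electricity markets. arXiv:1203.4177.

[15] H.D. Sherali. Equivalent weights for lexicographic multi-objective programs: characterizations and computations. *European Journal of Operational Research*, 11, 1982.

[16] L.G. Valiant. Reducibility by algebraic projections. *L'Enseignement Mathématique*, 28, 1982.

[17] L.A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45(5):1729–1761, 2016.

[18] A.F. Veinott. Least d-majorized network flows with inventory and statistical applications. *Management Science*, 17, 1971.

## A Proof of Lemma 1

(i) Expanding the product gives
$$z\cdot v=\sum_is_i+\sum_iQ_ix_i(p_{\ell(i)}-\pi_i)+w\cdot u-u\cdot an .$$
Substitute $u\cdot an=p\cdot en$ and use the balance equations.

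(ii) For fixed $y\in Y$, the feasible $x$ form a nonempty polytope, so the welfare attains its maximum. The welfare is concave and the constraints are linear. Equilibria are therefore exactly the optimal solutions together with their Karush–Kuhn–Tucker multipliers. If two optima differed on an interpolated order, their midpoint would be strictly better. $\square$

## B Proof of Lemma 3

We combine lexicographic weights [15] with the strong duality device of [11].

*Removing tests and switches.* Since $Y$ is finite, there is $M'$ with two properties in all runs. Every positive tested value is at least $1/M'$, and no switched-off constraint is violated by more than $M'$.

Replace the test of $t$ by $1-(1-(M't)^+)^+$, computed by programs of constant size. Write equations as pairs of inequalities. Impose each inequality with switch $\beta$ permanently, relaxed by $M'(1-\beta)$. The computed solutions remain feasible and the feasible sets do not grow, so the runs are unchanged.

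*One linear program.* Put the objective value first among the variables of each program. Collect all variables, in order, in a vector $\xi$, and all constraints in a system $G\xi\ge h+Hy$.

The run $\xi^*$ is the lexicographically smallest solution. Indeed, consider another solution and the first instruction where it differs from $\xi^*$. This instruction has the same inputs in both, so the other solution is lexicographically larger there.

Every nonzero feasible direction at $\xi^*$ thus has a positive first nonzero entry. The cone of these directions is pointed. Its extreme rays belong to a finite set determined by $G$. Let $\Delta$ bound the absolute ratios between nonzero entries of these rays, and put $\gamma_k=(\Delta+2)^{-k}$.

For a ray $\zeta$ with first nonzero entry $\zeta_k>0$,
$$\gamma\cdot\zeta\ge\gamma_k\zeta_k\Big(1-\frac{\Delta}{\Delta+1}\Big)>0 .$$
Hence $\xi^*$ is the unique minimiser of $\gamma\cdot\xi$.

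*Strong duality.* The required system is
$$G\xi\ge h+Hy,\qquad\lambda\ge0,\qquad G^\top\lambda=\gamma,\qquad\gamma\cdot\xi\le h\cdot\lambda+\sum_j\langle y_j(H^\top\lambda)_j\rangle,$$
with a constant $M$ that bounds all $|(H^\top\lambda)_j|$ at the vertices of the dual polyhedron. For $y\in Y$, weak duality forces $\xi=\xi^*$, and an optimal dual vertex gives a solution.

*Rational schemes.* Fix the outcomes of the tests and delete the switched-off constraints. The run is then the lexicographic minimum, hence a vertex, of a polyhedron of polynomial encoding length. Cramer's rule gives a computable $M'$ of polynomial length, valid for all $y\in Y$. It then gives $\Delta$ and $M$ in the same way. $\square$

## C Proof of Lemma 5

*Boundedness.* Fix $y\in Y$ and an equilibrium for it, written with bars. Let $g$ solve (13), and write $p_\ell=g_\ell$, $u_m=g_m^+$ and $z_m=g_m^-/\rho$. The vector $\bar f$ with entries $-\sum_{i:\ell(i)=\ell}Q_i\bar x_i$ and $w_m-\bar z_m$ lies in $b+W$. Therefore
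$$\big(\varphi(g)-\bar f\big)\cdot\big(g-(\bar p,\bar u)\big)=0. \tag{17}$$

For an order $i$ in market $\ell$, complementarity gives
$$Q_i(P_i^\rho(x_i)-p_\ell)(x_i-\bar x_i)\ge0,\qquad Q_i(P_i(\bar x_i)-\bar p_\ell)(\bar x_i-x_i)\ge0 .$$
Adding these inequalities,
$$-Q_i(x_i-\bar x_i)(p_\ell-\bar p_\ell)\ge D_i(x_i-\bar x_i)^2+\rho|Q_i|x_i(x_i-\bar x_i)\ge-\rho|Q_i| .$$
As $u_mz_m=\bar u_m\bar z_m=0$, the term of (17) indexed by $m$ is
$$(\rho u_m-z_m+\bar z_m)(u_m-\rho z_m-\bar u_m)\ge\rho u_m(u_m-\bar u_m)+\rho z_m(z_m-\bar z_m).$$
Dividing (17) by $\rho$ yields
$$\sum_{\ell\in L}p_\ell(p_\ell-\bar p_\ell)+\sum_{m\in N}\big[u_m(u_m-\bar u_m)+z_m(z_m-\bar z_m)\big]\le\sum_i|Q_i| .$$
So $p$, $z^\rho$ and $v^\rho$ stay bounded as $\rho\to0$.

*Convergence.* A *pattern* chooses one of the three affine formulas for each $x_i(\cdot)$ and one of the two for each $\varphi_m$. It turns (13) into a linear system. This system is nonsingular for every $\rho>0$, since all slopes are positive. Its solution is a rational function of $\rho$.

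The pattern is valid when that solution lies on the chosen pieces. Validity amounts to finitely many sign conditions on rational functions of $\rho$. There are finitely many patterns, so one of them is valid for all small $\rho$. The bounded rational functions $p$, $z^\rho$ and $v^\rho$ then converge as $\rho\to0$.

We have $g_m^-=\rho z_m\to0$, and both $W$ and $W^\perp$ are closed. The limits therefore satisfy (1), for some $n$ and $\pi=P(x)$, with slack vectors $z=\lim z^\rho$ and $v=\lim v^\rho$. They also satisfy $z\cdot v=0$, so they form an equilibrium.

Each entry of $z$ or $v$ is either zero or the positive limit of the corresponding entry. Hence $z\le2z^\rho$ and $v\le2v^\rho$ for small $\rho$. As $Y$ is finite, one value of $\rho$ serves for all $y$.

*Rational data.* By Cramer's rule, the rational functions above are quotients of integer polynomials whose degrees and coefficient lengths are polynomially bounded, uniformly in $y$ and the pattern. Each nonzero limit is a ratio of two such coefficients. Bounds of the same kind thus hold for $2z^\rho-z$ and $2v^\rho-v$.

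A nonzero integer polynomial with coefficients at most $B$ in absolute value has no root in $(0,1/(B+1))$. All relevant signs are therefore constant on such an interval, with $\log B$ polynomially bounded. The choice $\rho=1/(B+2)$ completes the proof. $\square$
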